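# Privately Ranking Explanations for Every Weighting of Two Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private explanation system can report, next to each explanation, a confidence interval for its rank among all candidates. That rank depends on how the user's question weighs the groups being compared, and each new weighting consumes more privacy budget. What does it cost to publish the rank intervals once, for all weightings of two groups? We answer this question in the model of DPXPlain. Suppose that $k$ of $m$ predicates are to be ranked, that influences have sensitivity $\Delta$ and magnitude $O(N\alpha)$, and that an interval may confuse only influences within $\alpha$ of the predicate's own. The optimal zCDP budget is
$$(\Delta/\alpha)^2\cdot\min\{m,\ kN,\ N^{3/2}+k\},$$
up to $N^{o(1)}$ and logarithmic factors. For COUNT queries on $n$ tuples, with a fixed budget and many candidates, the optimal error stays at $n^{3/7\pm o(1)}$ while $k$ grows from $n^{2/7}$ to $n^{6/7}$. The mechanism runs in polynomial time. It rests on a new geometric theorem: about $N^{3/2}$ weighted points preserve every order statistic of every projection of a bounded planar point set to within $1/N$. We prove this using the incidence estimates behind recent progress on Heilbronn's triangle problem. The matching lower bound comes from discrete tomography.

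## 1 Introduction

*Differential privacy (DP)* lets a database answer aggregate queries without exposing any one tuple, and *explanations* help users understand the answers. DPXPlain, by Tao, Gilad, Machanavajjhala and Roy [16], combines the two. The user asks why the aggregate of one group exceeds that of another. The system scores each candidate predicate by its *influence*, which measures how much of the gap disappears when the tuples satisfying the predicate are deleted. For each predicate it displays, it reports a confidence interval for the predicate's *rank*. Its general questions also attach weights to the groups.

**Example 1.1.** The taxi use case of [16] asks why there are more than ten times as many trips from Queens to Brooklyn as in the opposite direction. This is the weighting $(1,-10)$. The factor ten is the analyst's choice, and ranks depend on it. Suppose two predicates have influences 90 and 40 on the first group, and 7 and 1 on the second. At factor 8 their influences are 34 and 32. At factor 10 they are 20 and 30, so the order reverses.

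Each new weighting is a new question with its own privacy cost. We ask for a single release from which the rank intervals can be read for *all* weightings. To our knowledge, this problem has not been studied.

Let $N$ be the range of the influences divided by the desired precision. There are about $N$ distinguishable weightings and $N$ distinguishable influence levels, so $N^2$ private searches suffice. We show that the right exponent is $3/2$.

### Our Contributions

- We prove that the sorted projections of any planar point set have a summary of size about $N^{3/2}$, and that this exponent is sharp (Theorem 4.1).
- We use this bound to release rank intervals for all weightings in polynomial time (Theorem 4.4). Where standard techniques have error up to $\sqrt n$, the error becomes $n^{3/7+o(1)}$.
- We prove a matching lower bound for the COUNT influence function of DPXPlain itself, for every number of ranked predicates (Theorem 5.1).

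## 2 Preliminaries

**Questions and influence.** Fix a group-by query, two of its groups, and a public set $\mathcal P$ of $m$ predicates. The influence for a general question [16, Appendix C.1] is linear in the weights:
$$\mathrm{Inf}_w(p)=\langle w,v(p)\rangle .$$
We call $v(p)\in\mathbb R^2$ the *influence vector* of $p$. For COUNT, if group $i$ has $n_i$ tuples of which $c_i$ satisfy $p$, then
$$v(p)=(c_1,c_2)\cdot\frac{\min(n_1-c_1,\ n_2-c_2)}{\max(n_1,n_2)+1}.\tag{1}$$
Positive scaling of $w$ does not affect ranks, so we take $w\in\mathbb W=\{w:\|w\|_\infty=1\}$. We write $\mathrm{rank}_w(p)$ for the position of $p$ in decreasing order of influence, with ties broken by a fixed order.

Our upper bounds assume only that each coordinate of each $v(p)$ has sensitivity at most $\Delta$ and absolute value at most $B$. For COUNT, $\Delta=2$ [16] and $B=n$, a public bound on the group sizes. For SUM and AVG, both are multiplied by $O(A^{max})$, where $A^{max}$ bounds the aggregate attribute. Clipping to $[-B,B]$ preserves privacy on larger databases.

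**Differential privacy.** Neighboring databases differ by adding or removing a tuple. A mechanism is $\rho$-zCDP if, for every $a>1$, the Rényi divergence of order $a$ between its outputs on neighbors is at most $\rho a$.

**Proposition 2.1** (standard; see [4]).

1. Adding $\mathcal N(0,\sigma^2)$ to a query of sensitivity $\lambda$ is $\lambda^2/(2\sigma^2)$-zCDP.
2. Sampling $q$ with probability proportional to $e^{u(q)}$, where each $u(q)$ has sensitivity $\lambda$, is $2\lambda^2$-zCDP.
3. Budgets add under adaptive composition, and postprocessing is free.
4. On databases that are $d$ neighboring steps apart, the outputs of a $\rho$-zCDP mechanism have KL divergence at most $\rho d^2$.

## 3 Private Ranks for All Weightings

**Definition 3.1 (Profile).** For a multiset $V$ of $m$ points in the plane, $g_V(w,t)$ is the $t$-th largest of the numbers $\langle w,v\rangle$, $v\in V$. The function $g_V$ on $\mathbb W\times\{1,\dots,m\}$ is the *profile* of $V$. We write $g$ for the profile of the influence vectors.

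If every number in a list moves by at most $\lambda$, so does its $t$-th largest entry. Hence $g(w,t)$ has sensitivity at most $2\Delta$, as observed in [16]. For the same reason, $|g(w,t)-g(w',t)|\le B\|w-w'\|_1$.

A rank interval must be wide when many influences are nearly tied. We therefore measure its quality in units of influence, as the utility bound of [16, Appendix A.2] does.

**Definition 3.2 (Slack).** An interval $[L,U]\subseteq[1,m]$ with integer endpoints is a *rank interval with slack $\alpha$* for $(p,w)$ if
$$L\le \mathrm{rank}_w(p)\le U\qquad\text{and}\qquad g(w,L)-\alpha\le \mathrm{Inf}_w(p)\le g(w,U)+\alpha .$$

**Problem 1 (Private Rank Intervals for All Weightings).** Given $k$ listed predicates from $\mathcal P$, a slack $\alpha\le B$ and a confidence level $\gamma$, make one $\rho$-zCDP release. With probability at least $\gamma$, it must determine a rank interval with slack $\alpha$ for every listed $p$ and every $w\in\mathbb W$.

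The list may come from the user or from an earlier private selection. Throughout, $N=B/\alpha$, and $\varepsilon>0$ is an arbitrarily small constant in an exponent. The notation $\tilde O$ hides constants depending on $\varepsilon$ and a fixed power of $\log(2mN/(1-\gamma))$.

## 4 Computing Rank Intervals Under DP

Section 4.1 shows that there are few essentially different profiles. Section 4.2 uses this to release the profile privately, and Section 4.3 solves Problem 1.

### 4.1 Small Summaries of a Profile

**Theorem 4.1.** *Let $\beta\in(0,1]$ and let $V$ be a multiset of $m$ points in $[-1,1]^2$. There is a multiset $V'$ of $m$ points in $[-1,1]^2$ with $\|g_V-g_{V'}\|_\infty\le\beta$ that occupies at most $C_\varepsilon\,\beta^{-3/2-\varepsilon}\log^5(2m)$ distinct locations.*

The proof is in Appendices A.1–A.4. It repeatedly deletes some points and doubles equally many others. The count in a halfplane may change by a fraction of the number of points near its boundary, since a slight shift of the boundary compensates for that. Random choices are good enough for boundaries with many nearby points. The remaining halfplanes need exact cancellation. An incidence estimate shows that about $\beta^{-3/2}$ linear equations provide it.

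**Corollary 4.2.** *There is a family of at most $\exp(C_\varepsilon\,\beta^{-3/2-\varepsilon}\log^6(2m))$ functions that approximates the profile of every $m$-point multiset in $[-1,1]^2$ uniformly to within $\beta$.*

*Proof.* Apply Theorem 4.1 with $\beta/2$ and $\varepsilon/2$, and round the locations to a grid of spacing at most $\beta/4$. Each location, together with its multiplicity, has $O(m/\beta^2)$ possible values. ∎

### 4.2 Private Release of the Profile

We adapt private boosting for queries [7]. The mechanism never computes the summary of Theorem 4.1. That theorem only determines how many measurements are needed.

Divide all influence vectors by $B$, and let $\beta=1/\lceil 28N\rceil$. Define
$$\mathbb G=[-1,1]^2\cap\beta\mathbb Z^2,\qquad \mathcal Q=(\mathbb W\cap\mathbb G)\times\{1,\dots,m\},\qquad M=4|\mathbb G|.$$
The parameters $T$, $s$ and $\sigma$ are set in Appendix A.5.

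**Profile mechanism.** For $j=1,\dots,T$:

1. *Sample.* Draw $s$ independent queries $q\in\mathcal Q$ with probability proportional to $\exp(\sum_{i<j}e_i(q))$. Here $e_i(q)$ is $|h_i(q)-g(q)|/\beta-5$, clipped to $[0,1]$, and $h_i$ is the estimate from round $i$.
2. *Measure.* For each draw, release $q$ and $a=g(q)+\mathcal N(0,\sigma^2)$.
3. *Fit.* By linear programming, find masses $\omega\ge0$ on $\mathbb G$ with total $m$ such that every draw $q=(w,t)$ with answer $a$ satisfies
$$\omega\{z:\langle w,z\rangle\ge a-2\beta\}\ge t,\qquad \omega\{z:\langle w,z\rangle> a+2\beta\}\le t-1 .$$
If there is no solution, put all the mass at the origin.
4. *Round.* Round each $M\omega(z)$ up or down, keeping the total $Mm$, to obtain a multiset $V_j$. Set $h_j(w,t)=g_{V_j}(w,M(t-\tfrac12))$.

Output the pointwise median $\hat g$ of $h_1,\dots,h_T$. Extend it to $\mathbb W$ using the nearest grid weighting, and multiply it by $B$.

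**Proposition 4.3.** *The profile mechanism is $\tilde O((\Delta/\alpha)^2N^{3/2+\varepsilon})$-zCDP. With probability at least $\gamma$, it satisfies $\|\hat g-g\|_\infty\le\alpha/4$.*

By Corollary 4.2, any fit to the sample is accurate on most queries under the sampling distribution. Reweighting then directs later rounds to the exceptions. The full proof is in Appendix A.5.

### 4.3 Putting It All Together

**Theorem 4.4.** *Problem 1 can be solved with budget*
$$\rho=\tilde O\big((\Delta/\alpha)^2\min\{m,\ kN,\ N^{3/2+\varepsilon}+k\}\big).$$
*Given the influence vectors, the running time is polynomial in $m$, $N$ and $\log(1/(1-\gamma))$.*

*Proof.* We use the cheapest of three mechanisms.

**(1) The term $N^{3/2+\varepsilon}+k$.** Run the profile mechanism at confidence $(1+\gamma)/2$. Also release the $k$ listed vectors with Gaussian noise, so that with the same confidence all coordinates are accurate to $\alpha/8$. This costs $\tilde O(k\Delta^2/\alpha^2)$. For $(p,w)$, report the smallest interval containing
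$$\{t:\ |\hat g(w,t)-\langle w,\hat v(p)\rangle|\le\alpha/2\}.$$
Both estimates have error at most $\alpha/4$. So this set contains the true rank, and each of its elements satisfies $|g(w,t)-\mathrm{Inf}_w(p)|\le\alpha$.

**(2) The term $m$.** Release all $m$ vectors to accuracy $\alpha/8$, take $\hat g$ to be their profile, and report the same interval.

**(3) The term $kN$.** Choose $O(N)$ weightings such that replacing any $w$ by the nearest chosen $w'$ changes all influences by at most $\alpha/8$. For a listed $p$, put $d_w(t)=g(w,t)-\mathrm{Inf}_w(p)$, which has sensitivity at most $4\Delta$.

As in [16], run a noisy binary search for each pair $(p,w')$. Here it compares $d_{w'}(t)$ with $\alpha/2$. Budget $\tilde O(kN\Delta^2/\alpha^2)$ keeps all noise below $\alpha/4$ with probability $\gamma$. Since $d_{w'}(m)\le0$, the search finds $L$ with $d_{w'}(L)\le3\alpha/4$, and with either $L=1$ or $d_{w'}(L-1)>\alpha/4$. As $|d_w-d_{w'}|\le\alpha/4$, this gives $d_w(L)\le\alpha$ and $L\le\mathrm{rank}_w(p)$. The upper endpoint is found symmetrically. ∎

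## 5 Lower Bound

Consider a table with a group attribute and $m$ binary attributes. Let $\mathcal P$ consist of the $m$ predicates "attribute $=1$", with the COUNT influence (1). Here $N=n/\alpha$.

**Theorem 5.1.** *Let $\gamma\ge1/2$, $m\ge8$, $1\le k\le m$ and $10\le\alpha\le n/2048$. Every mechanism for Problem 1 on this table needs*
$$\rho=\Omega\big(\alpha^{-2}\min\{m,\ kN,\ N^{3/2}+k\}\big).$$

The next lemma, proved in Appendix A.6, lets us place influence vectors where we wish.

**Lemma 5.2.** *Under these assumptions, give each predicate two targets in $[0,n/8]^2$ at $\ell_\infty$-distance at most $32\alpha$. For every choice of one target per predicate, there is a database with $n$ tuples per group in which each $v(p)$ is within $\ell_\infty$-distance $2$ of its chosen target. Any two of these databases are at most $400\alpha$ neighboring steps apart.*

*Proof of Theorem 5.1.* We use a packing argument, as in [4]. Suppose the targets encode $b\ge4$ uniformly random bits that can be recovered from any correct output. Fano's inequality and Proposition 2.1(4) give
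$$\rho\,(400\alpha)^2\ \ge\ (\gamma b-1)\ln2\ \ge\ (b/4)\ln 2 .$$
It therefore suffices to give one encoding with $b=\Omega(\min\{m,kN,N^{3/2}\})$ and one with $b=\Omega(k)$.

**(1) Placing the predicates.** Let
$$H=\lfloor N/512\rfloor\ge4,\qquad A=\min\{k,\lfloor\sqrt H\rfloor,\lfloor m/2\rfloor\},\qquad b=\min\{AH,\ m-A\}.$$
Then $b\ge4$ and $b=\Omega(\min\{m,kN,N^{3/2}\})$. Use $A$ listed predicates as *probes*, with probe $j$ at
$$\tfrac n{16}\,\big(0,\ 1+jA/H\big),\qquad 0\le j<A.$$
Choose $b$ cells $(i,h)$ with $0\le i<A$ and $0\le h<H$. Each holds a bit $f(i,h)$ and has its own predicate, at
$$\frac n{16}\left(\frac1{X_i},\ 1+\frac{h+f(i,h)/2}{HX_i}\right),\qquad X_i=1+i/A .$$
Its two possible targets differ by at most $n/(32H)\le32\alpha$. Put all other predicates at the origin, and set $f=0$ on all other cells.

**(2) Rank intervals reveal line sums.** Fix $j$, and fix $c\in\frac14+\frac12\mathbb Z$ with $|c|<H$. Take $w=(-\theta,1)$ with $\theta=(c-jA)/H$. At the targets, the influence of cell $(i,h)$ minus that of probe $j$ is
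$$\frac n{16HX_i}\Big(h+\frac{f(i,h)}2-ij-c\Big).\tag{2}$$
This has absolute value at least $n/(128H)\ge4\alpha$. The other probes and the origin also differ from probe $j$ by at least $4\alpha$, with signs independent of $c$ and $f$.

Normalizing $w$ divides these gaps by at most 2, and Lemma 5.2 changes them by at most 8. They thus keep their signs and still exceed $\alpha$. A correct interval for probe $j$ must therefore be its exact rank.

For an integer $z$ with $|z|<H$, subtract the ranks at $c=z+\frac14$ and $c=z+\frac34$. By (2), the result is
$$S_j(z)=\sum_i f(i,\,z+ij).$$
For $|z|\ge H$, this sum is zero.

**(3) Line sums reveal the bits.** This is the classical uniqueness argument of discrete tomography [13]. With $f_i(\zeta)=\sum_hf(i,h)\zeta^h$,
$$\sum_zS_j(z)\,\zeta^z=\sum_{i=0}^{A-1}f_i(\zeta)\,\zeta^{-ij},\qquad 0\le j<A .$$
The Vandermonde matrix $(\zeta^{-ij})$ is invertible over $\mathbb Q(\zeta)$, so the sums determine $f$.

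**(4) The term $k$.** If $k<8$, the first encoding suffices. Otherwise form $\lfloor k/2\rfloor$ pairs of listed predicates. In each pair, a bit decides which member is placed at $(0,4\alpha)$. All remaining predicates are at the origin. For $w=(0,1)$, the interval of the high member lies entirely before that of the low member, which reveals the bit. ∎

The same construction shows that the exponent in Section 4.1 is sharp. Take $A=\lfloor\sqrt H\rfloor$, use all $AH$ cells, drop the other points, and divide by $n$. Distinct $f$ put different numbers of points above some common empty strip of width $\Omega(1/H)$. This gives $2^{\Omega(H^{3/2})}$ profiles that are pairwise $\Omega(1/H)$ apart.

Solving Theorems 4.4 and 5.1 for $\alpha$ gives the optimal error.

**Corollary 5.3.** *Fix $\rho>0$ and $\gamma\in[1/2,1)$, and let $\max\{k,n\}\le m\le n^{O(1)}$. Up to a factor $n^{o(1)}$, the optimal worst-case slack for COUNT is as follows.*

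| Number of listed predicates | Optimal slack |
|---|---|
| $1\le k\le n^{2/7}$ | $(kn)^{1/3}$ |
| $n^{2/7}\le k\le n^{6/7}$ | $n^{3/7}$ |
| $n^{6/7}\le k\le n^2$ | $\sqrt k$ |

## 6 Related Work

**Private ranks and query release.** DPXPlain [16] treats one question at a time. Running its binary search over a grid of weightings, or of weightings and influence levels, gives Theorem 4.4 with $N^2$ in place of $N^{3/2+\varepsilon}$. The error then levels off at $\sqrt n$. Private multiplicative weights [11] releases all the underlying counts, also with error of order $\sqrt n$ times factors depending on the schema. Hay et al. [12] release a sorted histogram in which a tuple affects one count, whereas here a tuple may affect every score. Recent work gives private rankings [5] and rank confidence sets [17] from pairwise comparisons, for a single ranking.

**Geometric summaries.** Robust kernels [1] preserve the extreme order statistics in every direction, and their size grows with the number of ranks preserved. Additive and relative approximations [14, 10] preserve halfplane counts up to an error in the count. Our requirement allows an error only in the position of the boundary. This is the absolute model of da Fonseca and Mount [8], whose planar halfplane structure stores $O(\beta^{-2})$ counters. Corollary 4.2 shows that $O(\beta^{-3/2-\varepsilon}\log^6 (2m))$ bits suffice, although we do not match their constant query time.

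**Incidence geometry.** Cohen, Pohoata and Zakharov [6] proved that among $\delta^{-3/2-\varepsilon}$ points in a square, each with a line through it, some point lies within $\delta$ of another point's line. They applied this to Heilbronn's problem, and Pohoata [15] showed that the exponent is sharp. We use two theorems of [6] and their idea of rescaling a densest box. Their statement also follows from Corollary 4.2: if it failed, moving each point by $\delta/2$ to either side of its line would produce too many separated profiles. Our proof further uses Beck's partial coloring method [2], iterated halving [14], and the digital lines of the fast Radon transform [9, 3]. The configuration in Section 5 is a projective image of a standard grid example for the Szemerédi–Trotter theorem.

## 7 Future Work

Our bounds determine the exponents, but they leave a factor $N^{\varepsilon}$ and logarithms. The constants are large, and we make no claim about practical performance. The lower bound uses COUNT and one attribute per predicate, so narrower schemas may allow smaller budgets. It would also be interesting to settle the problem for three or more groups, and under approximate DP.

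## Appendix A: Theorems and Proofs

### A.1 Two Results on Incidences

Read $(a,b,c)\in[-1,1]^3$ as the point $(a,b)$ together with the line of slope $c$ through it.

**Theorem A.1** ([6, Theorem 1.9], with equal exponents). *For $\kappa\in(3/2,2]$ and $\varepsilon'>0$ there is $\eta>0$ such that the following holds for all sufficiently small $r$. Let $Z\subset[-1,1]^3$ be $r$-separated. Suppose that each region*
$$|a-a_0|\le u,\qquad |c-c_0|\le u',\qquad |b-b_0-c_0(a-a_0)|\le uu' \tag{3}$$
*with $(a_0,b_0,c_0)\in[-1,1]^3$, $u,u'\in(0,1]$ and $uu'\ge r$ contains at most $r^{-\eta}(uu')^\kappa|Z|$ elements of $Z$. Then, for at least $r^{1+\varepsilon'}|Z|^2$ ordered pairs of elements, the point of the first is within distance $r$ of the line of the second.*

**Theorem A.2** (high–low inequality [6, Theorem 1.7], dilated and in slope–intercept coordinates). *There is a function $\psi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac25,\frac25]$ and to $0$ outside $[-\frac35,\frac35]$, with the following property. Let $P\subset[-3,3]^2$ be finite, and let $L$ be a finite set of lines with slopes and intercepts in $[0,1]$. Put*
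$$\Phi(t)=\frac1{t|P||L|}\sum_{p\in P,\ \ell\in L}\psi\big(\mathrm{dist}(p,\ell)/t\big).$$
*Let $M_P(t)$ be the largest number of points in an axis-parallel square of side $t$. Define $M_L(t)$ likewise for the slope–intercept pairs. Then, for $t\le1$,*
$$|\Phi(t)-\Phi(t/2)|\le C\left(t^{-3}\,\frac{M_P(t)}{|P|}\,\frac{M_L(t)}{|L|}\right)^{1/2}.$$

### A.2 A Crowded Box or a Well-Supported Segment

In Appendices A.2–A.4, fix $\varepsilon\le1/10$, and let $\nu$ be an integer that is sufficiently large in terms of $\varepsilon$. Put
$$\delta=2^{-\nu},\qquad\kappa=\tfrac32+\varepsilon,\qquad K_0=\delta^{-\kappa-\varepsilon},\qquad K=\lceil\delta^{-\kappa-2\varepsilon}\rceil\le\delta^{-2}.$$
We write $x\lessapprox y$ if $x\le C\nu^Cy$ for an absolute constant $C$.

Let $P\subset(0,1)^2$ be a set of $K$ points $p=(x_p,y_p)$. Let $\mathcal L$ be the $4\delta^{-2}$ lines $\ell(x)=b+\theta x$ with $\theta\in[0,1)\cap\delta\mathbb Z$ and $b\in[-2,2)\cap\delta\mathbb Z$. For a dyadic interval $I\subseteq[0,1)$, let $x_I$ be its left endpoint, and define
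$$s(\ell,I)=\#\{p\in P:\ x_p\in I,\ |y_p-\ell(x_p)|<\delta\},\qquad s(\ell)=s(\ell,[0,1)).$$

A *box* consists of dyadic intervals $I,J\subseteq[0,1)$ and any half-open interval $H$ of length $|I||J|$. This length is the *size* of the box. A line *belongs to* the box if its slope is in $J$ and $\ell(x_I)\in H$. A pair $(p,\ell)$ *lies in* the box if, in addition, $x_p\in I$.

**Lemma A.3.** *Let $r\in[\delta,1]$ be a power of two. Let $X\subseteq P\times\mathcal L$ be nonempty, with $|y_p-\ell(x_p)|\le4\nu r$ for all its pairs. Then at least one of the following holds.*

1. *Some box of size $r$ contains at least $|X|/K_0$ pairs of $X$.*
2. *For some $\ell$ and some dyadic $I$ with $|I|\ge r$, the set $X(\ell,I)=\{(p,\ell)\in X:x_p\in I\}$ satisfies $0<|X(\ell,I)|\le s(\ell,I)^2/\nu^5$.*

*Proof.* Assume that the first alternative fails.

**(1) Rescale a densest box.** Among boxes of size $\lambda\ge r$, choose $(I,J,H)$ to maximize the number of pairs of $X$ in the box divided by $\lambda^\kappa$. Let $Y$ be its set of pairs. Four boxes of size 1 cover $X$, so $|Y|\ge\lambda^\kappa|X|/4$.

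Let $\theta_0$ and $b_0$ be the left endpoints of $J$ and $H$. Apply the affine map
$$(x,y)\mapsto\left(\frac{x-x_I}{|I|},\ \frac{y-b_0-\theta_0(x-x_I)}{\lambda}\right).$$
The lines of $Y$ now have slopes and intercepts in $[0,1)$. Vertical distances are divided by $\lambda$, and each new box of size $\lambda'$ is the image of an old box of size $\lambda\lambda'$. Put
$$\bar r=r/\lambda,\qquad\bar\delta=\delta/\lambda,\qquad G=K_0\lambda^\kappa/4=\delta^{-\varepsilon}\bar\delta^{-\kappa}/4 .$$
Maximality and our assumption give, in the new coordinates:

- (a) A box of size $\lambda'\ge\bar r$ contains at most $(\lambda')^\kappa|Y|$ pairs of $Y$.
- (b) A box of size $\bar r$ contains at most $|Y|/G$ pairs of $Y$.

The set $Y$ is covered by $\bar r^{-2}$ boxes of size $\bar r$ with first interval $[0,1)$. So (b) gives
$$\bar r\le G^{-1/2}\le2\delta^{\varepsilon/2}.\tag{4}$$
In particular, all points of $Y$ now lie in $[-3,3]^2$.

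**(2) Make degrees comparable.** View $Y$ as a bipartite graph. Its degrees fall into $O(\nu)$ dyadic ranges. Hence there are a set $P'$ of points with degrees in $[d_P,2d_P)$ and a set $L'$ of lines with degrees in $[d_L,2d_L)$ such that $Z=Y\cap(P'\times L')$ has $|Z|\gtrapprox|Y|$. It follows that
$$|Y|\lessapprox d_P|P'|\le|Y|,\qquad |Y|\lessapprox d_L|L'|\le|Y|.\tag{5}$$
Let $\Phi$ be the function of Theorem A.2 for $P'$ and $L'$. Let $t_0$ be the power of two in $[13\nu\bar r,26\nu\bar r)$. By (4), $t_0\le1$. Each pair of $Z$ contributes 1 to the sum defining $\Phi(t_0)$, so
$$\Phi(t_0)\gtrapprox\frac{d_L}{\bar r\,|P'|}.\tag{6}$$

**(3) Bound $\Phi(t_0)$ a second time.** Map each $(p,\ell)\in Z$ to $(x_p,\ \ell(x_p)-1,\ \mathrm{slope}(\ell))\in[-1,1]^3$. Partition space into grid cubes of side $\bar r$. Classify the occupied cubes by the dyadic range of the number of pairs they receive, and by the parities of their three indices.

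Take the class receiving the most pairs, and choose one image from each of its cubes. This gives an $\bar r$-separated set $Z^*$. Each of its elements represents between $\mu$ and $2\mu$ pairs, where $\mu|Z^*|\gtrapprox|Y|$.

Consider a region (3) with $uu'\ge\bar r$. The pairs represented by its elements satisfy (3) with right-hand sides $2u$, $2u'$ and $3uu'$. They therefore lie in $O(1)$ boxes of size between $uu'$ and $4uu'$. By (a), the region contains $\lessapprox(uu')^\kappa|Z^*|$ elements of $Z^*$. By (4), the hidden factor is at most $\bar r^{-\eta}$ for large $\nu$.

Theorem A.1, with $\varepsilon'=\varepsilon/2$, now gives at least $\bar r^{1+\varepsilon/2}|Z^*|^2$ ordered pairs of elements. If $(p_1,\ell_1)$ and $(p_2,\ell_2)$ are represented by the two elements of such a pair, then
$$\mathrm{dist}(p_1,\ell_2)\le4\nu\bar r+O(\bar r)\le\tfrac25t_0 .$$
Each $(p_1,\ell_2)$ arises at most $4d_Pd_L$ times. Using (5) and $\bar r\ge\delta$, we obtain
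$$\Phi(t_0)\ge\frac{\bar r^{1+\varepsilon/2}\mu^2|Z^*|^2}{4d_Pd_L\,t_0|P'||L'|}\gtrapprox\delta^{\varepsilon/2}.\tag{7}$$

**(4) Pass to the fine scale.** The pairs of $Y$ whose points lie in one square of side $t_0$ are covered by $O(\nu^2)$ boxes of size $\bar r$ with second interval $[0,1)$. By (b) and (5),
$$M_{P'}(t_0)\lessapprox\frac{|Y|}{Gd_P}\lessapprox\frac{|P'|}G .$$
In particular, $|P'|\gtrapprox G$. Boxes with first interval $[0,1)$ give $M_{L'}(t_0)\lessapprox|L'|/G$ in the same way. Summing Theorem A.2 over the dyadic scales between $\bar\delta$ and $t_0$ yields
$$|\Phi(\bar\delta)-\Phi(t_0)|\lessapprox\bar\delta^{-3/2}/G\le4\delta^{\varepsilon}.$$
Together with (7), this gives $\Phi(\bar\delta)\ge\Phi(t_0)/2$ for large $\nu$.

**(5) Find the line.** A pair that contributes to $\Phi(\bar\delta)$ has vertical distance at most $\frac35\sqrt2\,\bar\delta<\bar\delta$. In the original coordinates, this is less than $\delta$. By averaging, some $\ell\in L'$ has
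$$s(\ell,I)\ge\bar\delta\,|P'|\,\Phi(t_0)/2 .$$
Square this, and bound one factor $\Phi(t_0)$ by (6) and the other by (7):
$$s(\ell,I)^2\ \gtrapprox\ d_L\,\delta^{\varepsilon/2}\,\bar\delta^2\,\frac{|P'|}{\bar r}\ \gtrapprox\ d_L\,\delta^{\varepsilon/2}\,\bar\delta^2G^{3/2}\ \gtrapprox\ d_L\,\delta^{-\varepsilon}.$$
The second step uses $|P'|\gtrapprox G$ and (4). The third uses $3\kappa/2>2$ and $\bar\delta\le1$.

Finally, $|X(\ell,I)|$ is the degree of $\ell$ in $Y$, which lies in $[d_L,2d_L)$. So the second alternative holds for large $\nu$. ∎

### A.3 One Thinning Step

**Lemma A.4.** *For every set $P\subset(0,1)^2$ of $K$ points, there is $\chi:P\to\{-1,0,1\}$ with sum zero and at least $K/10$ nonzero values such that the following holds. If $P^\chi$ has $1+\chi(p)$ copies of each $p$, then $\|g_P-g_{P^\chi}\|_\infty=O(\nu^2\delta)$.*

*Proof.* **(1) Digital lines.** Write $\lfloor a\rfloor_j=2^{-j}\lfloor2^ja\rfloor$, and let $x^{(i)}$ be the $i$-th binary digit of $x$. For $\ell\in\mathcal L$ and $0\le j\le\nu$, set
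$$\ell_j(x)=\lfloor b\rfloor_j+\sum_{i=1}^jx^{(i)}2^{-i}\lfloor\theta\rfloor_{j-i}.$$
Then $0\le\ell(x)-\ell_j(x)\le(j+2)2^{-j}$. Define functions on $P$ by
$$h_{\ell,j}(p)=\mathbf 1[y_p<\ell_j(x_p)],\qquad \sigma_{\ell,j}=h_{\ell,j}-h_{\ell,j-1}\quad(j\ge1).$$
The function $h_{\ell,0}$ is constant. If $\sigma_{\ell,j}(p)\ne0$, then $|y_p-\ell(x_p)|\le4\nu2^{-j}$.

Let $\sigma_{\ell,j,I}$ equal $\sigma_{\ell,j}$ where $x_p\in I$, and zero elsewhere. As $\ell$ ranges over the lines belonging to one box $(I,J,H)$ of size $2^{-j}$, there are only $O(\nu^2)$ different functions $\sigma_{\ell,j,I}$. Indeed, on $I$ the differences $\ell_j(x)-\ell_j(x_I)$ and $\ell_{j-1}(x)-\ell_{j-1}(x_I)$ are determined by $J$. Each of the two values at $x_I$ is a multiple of $2^{-j}$ within $O(\nu2^{-j})$ of $H$.

**(2) Decompose every halfplane.** For each $j\ge1$, start with $X=\{(p,\ell):\sigma_{\ell,j}(p)\neq0\}$. Apply Lemma A.3 with $r=2^{-j}$ repeatedly until $X$ is empty.

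- In the first alternative, *mark* the box and remove its pairs from $X$.
- In the second, remove $X(\ell,I)$.

Initially $|X|\le4\delta^{-4}$, so $O(K_0\nu)$ boxes are marked. Each $(\ell,I)$ is used at most once, $I$ has at most $\nu+1$ possible lengths, and $\sum_Is(\ell,I)^2\le s(\ell)^2$ for each length. So the second alternative removes at most $(\nu+1)s(\ell)^2/\nu^5$ pairs involving any given $\ell$.

Let $\mathcal F$ contain the constant function 1. For every $j$, add the functions $\sigma_{\ell,j,I}$ for the marked boxes $(I,J,H)$ and the lines belonging to them. Then $|\mathcal F|=O(K_0\nu^4)$.

For fixed $\ell$ and $j$, consider the first intervals of the marked boxes to which $\ell$ belongs. They are dyadic, so the maximal ones are disjoint. Outside their union, $\sigma_{\ell,j}$ is supported on points removed by the second alternative. Summing over $j$ gives
$$h_{\ell,\nu}=(\text{a sum of members of }\mathcal F)+f_\ell,\qquad \|f_\ell\|_2^2\le\nu^2\cdot\frac{(\nu+1)s(\ell)^2}{\nu^5}\le\frac{2s(\ell)^2}{\nu^2}.$$
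Carry out this construction for all eight images of $P$ under the symmetries of the square. From now on, $\mathcal F$ is the union of the eight families, viewed as functions on $P$.

**(3) Choose the coloring.** For uniform $\xi\in\{-1,1\}^P$, Hoeffding's inequality gives
$$\Pr\big[|\langle\xi,f_\ell\rangle|>s(\ell)/3\big]\le2e^{-\nu^2/36}.$$
There are $32\cdot4^\nu$ such events, so at least $2^{K-1}$ sign vectors avoid all of them.

The vector $(\langle\xi,\varphi\rangle)_{\varphi\in\mathcal F}$ takes at most $(2K+1)^{|\mathcal F|}\le2^{K/10}$ values. Hence at least $2^{0.9K-1}$ of these sign vectors share one value. A Hamming ball of radius $K/10$ has at most $2^{K/2}$ elements, so two of them, $\xi$ and $\xi'$, differ in more than $K/10$ places.

Put $\chi=(\xi-\xi')/2$. It is orthogonal to $\mathcal F$. Therefore it has sum zero and, in all eight images,
$$|\langle\chi,h_{\ell,\nu}\rangle|\le s(\ell)/3\qquad\text{for all }\ell\in\mathcal L.\tag{8}$$

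**(4) From counts to order statistics.** Fix one image and a grid slope $\theta$. Let $\pi(p)=y_p-\ell_\nu(x_p)$ for the line with slope $\theta$ and intercept 0. Then $\pi(p)\in(-1,1)$, and it is within $(\nu+2)\delta$ of $y_p-\theta x_p$.

Let $F(b)$ and $F'(b)$ count the points with $\pi<b$ in $P$ and $P^\chi$, respectively. With $W=(\nu+3)\delta$, inequality (8) gives
$$|F'(b)-F(b)|\le\tfrac13\big(F(b+W)-F(b-W)\big)\qquad\text{for all }b\in W\mathbb Z.$$
For $b$ outside $[-2,2)$, the left side is zero.

Let $\Lambda=\lfloor\log_2K\rfloor+2$. We claim that $F'(b)\le F(b+\Lambda W)$ for all $b\in W\mathbb Z$. Suppose not, and put $a_i=F(b+iW)-F(b+(i-1)W)$. For $0\le i<\Lambda$,
$$a_{i+1}<F'(b+iW)-F(b+iW)\le(a_i+a_{i+1})/3 .$$
Thus $a_i>2a_{i+1}$. The $a_i$ are nonnegative integers, so $a_0\ge2^{\Lambda-1}>K$, a contradiction. The same argument, moving downward, gives $F'(b)\ge F(b-\Lambda W)$.

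Consequently, corresponding order statistics of $\pi$ on $P$ and $P^\chi$ differ by at most $(\Lambda+1)W=O(\nu^2\delta)$. For any $w\in\mathbb W$, the function $\langle w,\cdot\rangle$ equals $y-\theta x$ plus a constant in one of the eight images, with $\theta\in[0,1]$. Replacing $\theta$ by a grid slope changes it by at most $\delta$. ∎

### A.4 Proof of Theorem 4.1

After a rescaling and an arbitrarily small perturbation, the $m$ points are distinct and lie in $(0,1)^2$. Give each of them weight 1, and treat weights as multiplicities.

For $j=0,1,\dots,\lfloor\log_2m\rfloor$ in turn, repeat the following round while at least $K$ points have weight $2^j$. Form as many disjoint batches of $K$ such points as possible. Apply Lemma A.4 to each batch, and multiply the weight of each of its points by $1+\chi(p)$.

A round preserves the total weight. It moves the profile by $O(\nu^2\delta)$, because for each $w$ we can match old and new copies in sorted order within each batch.

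The batches cover at least half of the points of weight $2^j$, so at least one twentieth of those points leave that weight class in each round. There are therefore $O(\log^2(2m))$ rounds in all. The total error is $O(\nu^2\delta\log^2(2m))$, and fewer than $K$ points of each positive weight remain.

Choose the least admissible $\nu$ that makes the error, in the original coordinates, at most $\beta/2$. Then $1/\delta\le C_\varepsilon(\log^2(2m)/\beta)^{1+\varepsilon}$. The number of remaining locations is
$$O(K\log(2m))\le C'_\varepsilon\,\beta^{-3/2-5\varepsilon}\log^5(2m).$$
Replacing $\varepsilon$ by $\varepsilon/5$ finishes the proof. ∎

### A.5 Proof of Proposition 4.3

We work in the scaled units, so each $g(q)$ has sensitivity at most $2\tau$, where $\tau=\Delta/B$. Apply Corollary 4.2 to multisets of $Mm$ points. It gives a data-independent family $\mathcal H$ of functions on $\mathcal Q$ that approximates every possible $h_j$ to within $\beta$. Its size satisfies $\ln|\mathcal H|\le E$, where $E=\tilde O(N^{3/2+\varepsilon})$.

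Let $T$ be the least odd integer that is at least $4\ln|\mathcal Q|$, and set
$$s=\Big\lceil10\Big(E+\ln\frac{2T}{1-\gamma}\Big)\Big\rceil,\qquad \sigma=\beta\Big/\sqrt{2\ln\frac{4sT}{1-\gamma}} .$$

**(1) Differential privacy.** Each $h_i$ is a function of released values. The exponent used for sampling therefore has sensitivity at most $2T\tau/\beta$. By Proposition 2.1, the total budget is
$$sT\left(\frac{8T^2\tau^2}{\beta^2}+\frac{2\tau^2}{\sigma^2}\right).$$
Since $\tau/\beta=O(\Delta/\alpha)$, this is the claimed bound.

**(2) Accuracy of one round.** Except with probability $(1-\gamma)/2$, all $sT$ noise values have absolute value at most $\beta$. The true points, rounded to $\mathbb G$, are then feasible for every linear program.

Rounding the masses changes the count in any halfplane by at most $|\mathbb G|=M/4$. So, for each draw, $V_j$ has at least $M(t-\frac14)$ projections that are at least $a-2\beta$, and at most $M(t-\frac34)$ that exceed $a+2\beta$. Hence $|h_j(q)-g(q)|\le3\beta$ on the sample.

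Condition on the earlier rounds. Call $h\in\mathcal H$ *bad* if $|h-g|>4\beta$ with probability more than $1/10$ under the current sampling distribution. A bad $h$ is within $4\beta$ of $g$ on all $s$ draws with probability at most $e^{-s/10}$. Except with probability $(1-\gamma)/2$, no bad function does this in any round.

The member of $\mathcal H$ nearest to $h_j$ is within $4\beta$ of $g$ on the sample, so it is not bad. Thus $|h_j-g|\le5\beta$, and hence $e_j=0$, on at least $9/10$ of the sampling distribution.

**(3) Accuracy of the median.** The sum $\sum_q\exp(\sum_{i\le j}e_i(q))$ starts at $|\mathcal Q|$. In each round it grows by a factor of at most $1+(e-1)/10<e^{0.18}$. For every $q$, therefore,
$$\sum_{j\le T}e_j(q)\le\ln|\mathcal Q|+0.18\,T<T/2 .$$
Fewer than half of the $h_j(q)$ have error $6\beta$ or more, so their median has error at most $6\beta$. Passing to the nearest grid weighting adds at most $\beta$. In the original units, the error is at most $7\beta B\le\alpha/4$. ∎

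### A.6 Proof of Lemma 5.2

When both groups have $n$ tuples, (1) reads $v=c\,(n-\|c\|_\infty)/(n+1)$, with $c=(c_1,c_2)$. For $0\le t\le n/8$, let $\lambda(t)\in[1,2]$ be the unique solution of
$$\lambda(n-\lambda t)=n+1 .$$
The real counts $c(z)=\lambda(\|z\|_\infty)z$ give $v=z$, and they are at most $n/4$. Since $\lambda'(t)=\lambda^2/(n-2\lambda t)\le8/n$, the map $c$ is 3-Lipschitz in $\ell_\infty$.

Rounding the counts down changes each coordinate of $v$ by at most 2. In each group, the two possible counts of a predicate then differ by at most $R=\lceil96\alpha\rceil\le n/4$.

Reserve $R$ tuples in each group. For each predicate, realize the smaller of its two counts on fixed unreserved tuples, and realize any excess on reserved tuples. Each predicate has its own attribute, so these choices do not interfere.

All the resulting databases agree outside the $2R$ reserved tuples. Any two are therefore connected by at most $4R\le400\alpha$ deletions and insertions. ∎
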